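# Adjustment with a partially oriented skeleton: a complete criterion for positive laws without short cycles, and undecidability under overlap alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the skeleton of a causal directed acyclic graph (DAG) is known, together with the directions of some edges. All variables are observed and take finitely many values. We ask when the remaining directions can be chosen from data so that the resulting adjustment estimate is uniformly consistent. First, suppose that no unoriented edge at the treatment lies on a cycle of length three or four. Then amenability is necessary and sufficient for identification from strictly positive laws, without faithfulness and even if no adjustment set is valid in every orientation. For such amenable graphs, maximum likelihood attains the parametric rate when cell probabilities are bounded below. Second, suppose that only the treatment probabilities are bounded below (overlap). Then no algorithm can decide from the graph whether uniformly consistent estimators exist for all finite state spaces. This remains true for graphs satisfying the criterion above, for faithful positive laws with strong edges, and when the only choice is between adjusting for one given covariate and not adjusting.

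## 1 Introduction

Hu and van der Pas (2025) select adjustment sets when the skeleton of a causal DAG is known but its directions are not. They score orientations against the data and collect the sets that are valid in well-scoring ones. Their guarantees concern infinite data from a fixed distribution, whereas their motivation is a finite sample in which some edges are oriented wrongly. We study the question behind their method: for which skeletons and known directions can the effect be estimated with a uniform guarantee, in spite of such errors?

```
 (i)  x ---> y          (ii)  x ----------> y
      |      |                |             |
      u <--- w                u <--- z <--- w
```

*Figure 1: Treatment $x$ and outcome $y$. The vertical edges have unknown directions.*

In both graphs of Figure 1, $w$ may be a confounder or a consequence of the outcome, so no set is valid in every orientation. We will see that strictly positive laws determine the effect in (ii) but not in (i), and that even in (ii) overlap does not give a uniform guarantee.

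**Related work when the equivalence class is known.** Complete graphical criteria exist for adjustment in DAGs and their Markov equivalence classes (Shpitser et al., 2010; Perković et al., 2018), and for identification in a class refined by background knowledge (Perković, 2020). In these settings all candidate DAGs have the same v-structures.

**Related work when the equivalence class is unknown.** Robins et al. (2003) showed that faithfulness does not in general give uniform consistency. Strong faithfulness restores uniform recovery of the class (Zhang and Spirtes, 2003). Teh et al. (2025) give a sufficient condition for an effect to agree across several classes, and Yvernes et al. (2025) compare notions of identification for collections of graphs. Zhao (2026) uses a skeleton with required directions, as we do, and studies honest intervals in Gaussian models locally around a weak edge.

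The closest work on computability is Li (2024), who proves that the conditional independences implied by two DAGs together are undecidable. We adapt two of his devices and use a theorem of Kühne and Yashfe (2022).

**Our contribution.**

- We give a complete criterion for strictly positive laws when no unoriented edge at $x$ lies on a cycle of length three or four. It comes with an $N^{-1/2}$ risk bound when cell probabilities are bounded below (Theorem 3.2).
- We prove that, under overlap, uniform estimability for all finite state spaces is an undecidable property of a single partially oriented skeleton (Theorem 4.1). Hence this property has no sound and complete effective calculus (Corollary 4.8).

The main difficulty in the second result is that a partially oriented skeleton cannot specify two arbitrary candidate DAGs. It also admits the orientations between them, and any two of these could disagree about the effect. We use acyclicity and one-time pads to control all pairs of orientations at once.

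**Assumptions.** There are no hidden variables. State spaces are finite, have at least two elements, and are not bounded in advance. Faithfulness is assumed only where stated.

## 2 Preliminaries

### 2.1 Definitions

A *partially oriented skeleton* $\mathcal P$ is a simple graph with directed and undirected edges. Let $[\mathcal P]$ be the set of DAGs obtained by directing its undirected edges, and assume it is nonempty. New v-structures are allowed. We use the same symbol for a vertex and its random variable. Every vertex is its own ancestor and descendant. A *source* has no parents and a *sink* has no children.

Let $p$ be Markov to $G$. The pair $(G,p)$ has *$\eta$-overlap* if $p(x\mid \mathrm{pa}_G(x))\ge\eta$ for every value of $x$ and every parent configuration of positive probability. It has *overlap* if this holds for some $\eta>0$. The causal effect is then the array

$$\theta_G(p)(x,y)=p(y\mid \mathrm{do}(x))=\sum \frac{p(\mathbf v)}{p(x\mid \mathrm{pa}_G(x))},\tag{1}$$

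where the sum is over configurations $\mathbf v$ of positive probability with the given values of $x$ and $y$. By the truncated factorization, it depends only on the kernels of the ancestors of $y$ other than $x$.

Suppose $A$ contains no descendant of $x$ and blocks all back-door paths. Then $A$ is a valid adjustment set (Pearl, 2009), and under overlap

$$\theta_G(p)=\psi_A(p):=\sum_a p(y\mid x,a)\,p(a).$$

**Definition 2.1.** The effect is *identified under overlap* if, for all state spaces and all $G,H\in[\mathcal P]$, we have $\theta_G(p)=\theta_H(p)$ whenever $p$ is Markov to both graphs and has overlap in both. It is *identified under positivity* if this holds for all strictly positive such $p$.

**Definition 2.2.** $\mathcal P$ is *amenable* if there is no vertex $u$ such that one member of $[\mathcal P]$ contains $u\to x$ and another contains a directed path $x\to u\to\cdots\to y$. Here $u=y$ is allowed.

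This is the analogue for $[\mathcal P]$ of amenability in Perković et al. (2018).

### 2.2 Statistical set-up

Fix the state spaces, and let $K$ be the number of joint configurations. Let $\mathcal M_\eta$ be the set of pairs $(G,p)$ with $G\in[\mathcal P]$, $p$ Markov to $G$, and $\eta$-overlap. This set is compact. The effect is continuous on it, because each term of (1) is at most $p(\mathbf v)/\eta$.

Given $N$ independent observations, let $(\hat G,\hat p)$ maximize the likelihood over a compact class containing the truth, and put $\hat\theta=\theta_{\hat G}(\hat p)$. When $y$ is not a parent of $x$ in $\hat G$, this amounts to selecting an orientation and adjusting for the parents of $x$ in the fitted law.

Write $p_N$ for the empirical law. Then $\mathrm{KL}(p_N\|\hat p)\le \mathrm{KL}(p_N\|p)\le\chi^2(p_N\|p)$, and the last quantity has mean at most $K/N$. Pinsker's inequality gives

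$$\mathbb E\|\hat p-p\|_1\le\sqrt{8K/N}.\tag{2}$$

An estimator is *uniformly consistent* on a class if its worst-case expected error, in maximum norm, tends to zero. Call $(G,p)$ *regular* if $p$ is strictly positive, is faithful to $G$, and satisfies $I(a;b\mid S)\ge1/10$ for every edge $\{a,b\}$ and every set $S$ of other vertices. Here $I$ is conditional mutual information in nats. In a regular model every edge of the skeleton is therefore strong.

**Proposition 2.3.** *The following are equivalent.*

1. *The effect is identified under overlap.*
2. *For all state spaces and all $\eta>0$, the maximum likelihood estimator over $\mathcal M_\eta$ is uniformly consistent on $\mathcal M_\eta$.*
3. *For all state spaces and all $\eta>0$, some estimator is uniformly consistent on the regular members of $\mathcal M_\eta$.*

*Proof.* Assume 1. The continuous function $\|\theta_G(p)-\theta_H(p')\|_\infty$ on the compact set $\mathcal M_\eta^2$ vanishes when $p=p'$. It is therefore uniformly small when $\|p-p'\|_1$ is small, and (2) gives 2. Clearly 2 implies 3.

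Suppose 1 fails for $G,H,p$. For each edge, take an independent pair of uniform bits that agree with probability $3/4$, and append one bit to each endpoint. The enlarged law $p^*$ is Markov to both graphs and has $2\eta$-overlap in both for some $\eta>0$. Its two effects still differ, say by $\gamma>0$. Conditional mutual information is additive over independent components, so every edge now has $I(a;b\mid S)>0.13$ for all $S$.

For a discrete DAG model, Lebesgue-almost every choice of kernels is faithful (Meek, 1995). Take the kernel of $x$ to be uniform at null parent configurations, and perturb all kernels slightly. This gives regular pairs $(G,p_k)$ and $(H,p'_k)$ in $\mathcal M_\eta$ with $p_k,p'_k\to p^*$. For each fixed $N$, the total variation distance between the two sample laws tends to zero, while the distance between the effects tends to $\gamma$. Every estimator thus has worst-case error at least $\gamma/2$ for every $N$, so 3 fails. ∎

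The last step is the two-point argument of Robins et al. (2003). It applies to every way of selecting or averaging adjustment sets, including Bayesian ones.

## 3 Causal effects when the graph changes

### 3.1 Removing a disputed edge

The next lemma removes an edge at $x$ on which two graphs disagree. It keeps the two laws close and changes neither effect. Write $\Delta(p,p')=\max|\log(p/p')|$.

**Lemma 3.1.** *There is an absolute constant $C\ge1$ with the following property. Let $G,H$ have the same skeleton, and let $p,p'$ be strictly positive and Markov to $G,H$ respectively. Suppose that an edge $e$ is $x\to u$ in $G$ and $u\to x$ in $H$, that it lies on no cycle of length three or four, and that $u$ is not an ancestor of $y$ in $G$. Then there are strictly positive laws $\tilde p,\tilde p'$, Markov to $G-e$ and $H-e$ respectively, with*

$$\theta_{G-e}(\tilde p)=\theta_G(p),\qquad \theta_{H-e}(\tilde p')=\theta_H(p'),\qquad \Delta(\tilde p,\tilde p')\le C\,\Delta(p,p').$$

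*Proof.* Let $S=\mathrm{pa}_G(u)\setminus\{x\}$ and $T=\mathrm{pa}_H(x)\setminus\{u\}$. Let $f(u\mid x,s)$ be the kernel of $u$ in $(G,p)$, and $g(x\mid u,t)$ the kernel of $x$ in $(H,p')$. Write $\approx$ when the logarithms of two positive functions differ by at most an absolute multiple of $\Delta(p,p')$.

Choose a reference state $0$ for each variable, and let $\mathbf v^I$ be $\mathbf v$ with the coordinates in $I$ set to $0$. For disjoint $I,J$, define the cross-ratio

$$[F]_{I,J}(\mathbf v)=\frac{F(\mathbf v)\,F(\mathbf v^{I\cup J})}{F(\mathbf v^I)\,F(\mathbf v^J)}.$$

It is multiplicative in $F$, and equals one if $F$ does not involve $I$ or does not involve $J$. Also $[p]_{I,J}\approx[p']_{I,J}$.

By the cycle condition, a vertex of $S$ is not adjacent to $x$, and its only common neighbour with $x$ is $u$. So $f$ is the only kernel in either factorization that involves both $x$ and $S$. Likewise, $g$ is the only kernel that involves both $u$ and $T$. Finally, only $f$ and $g$ involve both $x$ and $u$. Hence

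$$[f]_{x,S}\approx1,\qquad [g]_{u,T}\approx1,\qquad [f]_{x,u}\approx[g]_{x,u}.\tag{3}$$

Put $f_0(u\mid x)=f(u\mid x,0)$ and $g_0(x\mid u)=g(x\mid u,0)$. The first two relations give positive functions $\alpha,\beta$ with

$$f\approx f_0(u\mid x)\,\alpha(u,s),\qquad g\approx g_0(x\mid u)\,\beta(x,t).$$

Define probability vectors $\nu(x)\propto g_0(x\mid0)/f_0(0\mid x)$ and $\mu(u)\propto f_0(u\mid0)/g_0(0\mid u)$. The third relation gives $\nu f_0\approx c\,\mu g_0$ for a constant $c$. Both $\nu f_0$ and $\mu g_0$ sum to one, so $c\approx1$ and

$$\nu(x)f_0(u\mid x)\approx\mu(u)g_0(x\mid u).\tag{4}$$

Now define the kernels

$$\tilde f(u\mid s)=\sum_x\nu(x)f(u\mid x,s),\qquad \tilde g(x\mid t)=\sum_u\mu(u)g(x\mid u,t).$$

By (4), $\tilde f\approx\mu\alpha$ and $\tilde g\approx\nu\beta$. Therefore

$$\tilde f/f\approx\mu/f_0\approx\nu/g_0\approx\tilde g/g.$$

The laws $\tilde p=p\tilde f/f$ and $\tilde p'=p'\tilde g/g$ are Markov to $G-e$ and $H-e$, and $\tilde p\approx\tilde p'$. In the first we changed only the kernel of a non-ancestor of $y$. In the second we changed only the kernel of $x$. Neither change alters the effect. ∎

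### 3.2 A complete criterion

**Theorem 3.2.** *Suppose that no undirected edge of $\mathcal P$ at $x$ lies on a cycle of length three or four in the skeleton. Then the effect is identified under positivity if and only if $\mathcal P$ is amenable.*

*In that case, let $d$ be the number of undirected edges at $x$. For all $G,H\in[\mathcal P]$ and strictly positive $p,p'$ Markov to them,*

$$\|\theta_G(p)-\theta_H(p')\|_\infty\le3C^d\Delta(p,p').\tag{5}$$

*Consequently, maximum likelihood over the models with all cell probabilities at least $\varepsilon$ has expected error at most $3C^d\varepsilon^{-1}\sqrt{8K/N}$ on that class.*

*Proof.* Let $\mathcal P$ be amenable. Each edge at $x$ on which $G$ and $H$ disagree satisfies the hypotheses of Lemma 3.1, possibly with the two graphs exchanged. Deleting edges preserves these hypotheses. After at most $d$ applications, $x$ has the same parents in both graphs, and the laws are at distance at most $\delta=C^d\Delta(p,p')$.

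Corresponding terms of (1) then have log-ratio at most $3\delta$ in absolute value, and so do their sums. These sums are at most one, which gives (5). Taking $p=p'$ proves identification. The risk bound follows from (2) and $\Delta(p,p')\le\|p-p'\|_1/\varepsilon$.

Conversely, let $G\in[\mathcal P]$ contain a path $\pi:x\to u\to\cdots\to y$, and let another member contain $u\to x$. Let $D$ be the set of ancestors of $u$ along directed edges of $\mathcal P$. It does not contain $x$, because $u\to x$ is possible. It contains no vertex after $u$ on $\pi$, because $G$ is acyclic. Move $D$ to the front of a topological ordering of $G$, keeping the order within $D$ and within its complement. The resulting $H\in[\mathcal P]$ contains $x\leftarrow u\to\cdots\to y$.

Let the variables on $\pi$ form a Markov chain of uniform bits in which neighbours agree with probability $3/4$. Let all other variables be independent uniform bits. This law is strictly positive and Markov to both graphs. Its effect depends on $x$ in $G$ but not in $H$. ∎

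The converse did not use the cycle condition. So, by Proposition 2.3, amenability is always necessary for uniform estimability.

**Example 3.3.** Both graphs in Figure 1 are amenable, since $u$ is a sink whenever $x\to u$.

In (i), let $x,y,w$ be a chain of uniform bits with agreement probability $3/4$. Given $(x,w)$, let $u$ be a conditionally independent copy of $y$. This positive law is Markov both to $x\to y\to w\to u\leftarrow x$ and to $w\to u\to x\to y\leftarrow w$. The interventional probability that $y=x$ is $3/4$ in the first graph and $\frac12(\frac9{10}+\frac12)=\frac7{10}$ in the second. So four-cycles cannot simply be allowed in Theorem 3.2.

In (ii), Theorem 3.2 gives identification under positivity. However, setting $z=w$ in the law above shows that identification under overlap fails.

## 4 Algorithmic considerations

### 4.1 Main result

In view of Example 3.3, one would like a graphical criterion for identification under overlap. We show that no computable criterion exists.

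**Theorem 4.1.** *No algorithm decides, given $(\mathcal P,x,y)$, whether the equivalent conditions of Proposition 2.3 hold. This remains true for inputs with all of the following properties.*

- *$\mathcal P$ contains $x\to y$.*
- *$\mathcal P$ is amenable and satisfies the cycle condition of Theorem 3.2.*
- *There is a given vertex $w$ such that, in every member of $[\mathcal P]$, either $\varnothing$ or $\{w\}$ is a valid adjustment set.*

The proof uses the following result. Write $\mathsf H$ for entropy. A matroid on a finite set $E$, with rank function $\rho$, is *entropic* if there are discrete variables $(X_e)_{e\in E}$ and $h>0$ with $\mathsf H(X_S)=h\rho(S)$ for all $S\subseteq E$. Whether a given matroid is entropic is undecidable (Kühne and Yashfe, 2022, Theorem 1.2).

### 4.2 From a matroid to two DAGs

A *system* consists of a finite set $Z$, subsets $I_1,I_2\subseteq Z$, an element $a\in I_1$, and a list of dependencies $P\Rightarrow z$ with $P\subseteq Z\setminus\{z\}$. A *solution* assigns finitely valued random variables to $Z$ so that:

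- the variables in $I_1$ are mutually independent, as are those in $I_2$;
- $z$ is almost surely a function of $P$ for each listed dependency.

The solution is *nontrivial* if $a$ is not constant. The next lemma adapts the chain construction of Li (2024, Theorem 10).

**Lemma 4.2.** *It is undecidable whether a system has a nontrivial solution.*

*Proof.* Take a matroid of rank $r\ge1$. List its elements as $e_1,\dots,e_{m-1}$, beginning with a basis, and put $e_m=e_1$. The variables are $X_e$ for $e\in E$, together with $Q$, $W_{r+1},\dots,W_m$ and $M_1,\dots,M_{m-1}$. For $i\le r$, write $W_i=X_{e_i}$. Set

$$I_1=\{Q,W_1,\dots,W_r\},\qquad I_2=\{M_1,\dots,M_{m-1},W_m\},\qquad a=W_1.$$

The dependencies are:

- $X_S\Rightarrow X_e$ whenever $e\notin S$ and $\rho(S\cup\{e\})=\rho(S)$;
- $\{W_{i+1},M_i\}\Rightarrow W_i$ and $\{W_i,M_i\}\Rightarrow W_{i+1}$ for $i<m$;
- $\{W_i,Q\}\Rightarrow X_{e_i}$ for $i>r$.

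Consider a solution with $h=\mathsf H(a)>0$. The variable $W_{i+1}$ is a function of $M_{i+1},\dots,M_{m-1},W_m$, so it is independent of $M_i$. Hence $\mathsf H(W_{i+1})=\mathsf H(W_{i+1}\mid M_i)\le \mathsf H(W_i)$. Each $X_e$ is a function of the basis variables, so it is independent of $Q$. This gives $\mathsf H(X_{e_i})\le \mathsf H(W_i)$ in the same way. Since $e_m=e_1$,

$$h=\mathsf H(W_1)\ge\dots\ge \mathsf H(W_m)\ge h.$$

Thus every $X_e$ has entropy at most $h$, and $\mathsf H(X_E)=rh$. The first kind of dependency gives $\mathsf H(X_S)\le h\rho(S)$. Adding $r-\rho(S)$ elements to make $S$ spanning gives $rh\le \mathsf H(X_S)+(r-\rho(S))h$. So the matroid is entropic.

Conversely, take an entropic representation. We may assume that all non-loop variables are uniform on a common group $\mathbb Z_q$ with $q\ge2$. This is standard (see Matúš, 1999), and the reason is short. On a circuit of size at least three, the probability of each point of the support is the product of its marginal probabilities with any one factor omitted. These marginal probabilities are therefore equal, and pairwise independence makes each variable uniform on $e^h$ points. Elements on no such circuit form components of rank at most one, which can be represented independently over any $\mathbb Z_q$.

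Now draw $W_{r+1},\dots,W_m$ uniformly, independently of each other and of $X_E$. Set $Q=(X_{e_i}-W_i)_{i>r}$ and $M_i=W_i-W_{i+1}$. This is a nontrivial solution. ∎

Add to $Z$ a new element $b$ that occurs in no constraint. For each $z\in Z$, let $V_z$ consist of *copies* $z^-$ and $z^+$, and one copy $z^d$ for each dependency $d$ with right side $z$. Put $V=\bigcup_zV_z$, and define two DAGs on $V$.

- In $D_1$, order $Z$ with $I_1$ first. The vertex $z^+$ is a source if $z\in I_1$, and otherwise has all earlier plus-copies as parents. The only parent of $z^-$ is $z^+$. If $d$ is $P\Rightarrow z$, the parents of $z^d$ are the plus-copies $P^+$ of $P$.
- In $D_2$, join the minus-copies in the same way, using $I_2$. For each $z$, add a directed path from $z^-$ through all the $z^d$ to $z^+$.

The use of minimal sufficient statistics in the next proof also comes from Li (2024).

**Lemma 4.3.** *If the system has a nontrivial solution, some law Markov to both $D_1$ and $D_2$ has $a^+=b^+$ nonconstant. Otherwise, $V_a$ is independent of $V\setminus V_a$ in every finitely supported law Markov to both.*

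*Proof.* For the first claim, take a nontrivial solution, set $b=a$, and let every copy of $z$ equal $z$.

For the second, let $R_z=V\setminus V_z$. For $c\in V_z$, let $L(c)$ be the conditional probability vector of $R_z$ given $c$. Arrange $V_z$ in a cycle by following its path in $D_2$ and then the edge $z^+\to z^-$ of $D_1$. The local Markov property gives $c'\perp R_z\mid c$ for consecutive copies $c,c'$. Hence $L(c')=\mathbb E[L(c)\mid c']$.

The $L^2$ norm cannot increase along the cycle, so it is constant. Since conditional expectation is an orthogonal projection, all $L(c)$ agree almost surely. Call their common value $L_z$. It is a function of each copy $c$, and $c\perp R_z\mid L_z$.

We check that $(L_z)$ is a solution. Independence on $I_1$ and on $I_2$ follows from independence of the sources of $D_1$ and $D_2$. For a dependency $d=(P\Rightarrow z)$, the graph $D_1$ gives $z^d\perp z^+\mid P^+$. Since $L_z$ is a function of each of these two copies, $\mathsf H(L_z\mid P^+)=0$. For $c\in P$ in turn, replace $c^+$ by $L_c$ in the conditioning set. The entropy does not change, because all the other variables involved are functions of $R_c$. So the dependency holds.

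If there is no nontrivial solution, $L_a$ is constant, and so $a^-\perp R_a$. The graph $D_2$ gives $V_a\setminus\{a^-\}\perp R_a\mid a^-$, and the claim follows. ∎

### 4.3 From two DAGs to one partially oriented skeleton

Write $V=\{v_1,\dots,v_n\}$. The *main vertices* of $\mathcal P$ are $V\cup\{x,y,w\}$. The only edge between two main vertices is $x\to y$. All other connections are made by wires.

A *wire* of length $\ell\ge2$ has a possibly empty set of main vertices as *inputs* and one main vertex $t_\ell$ as *output*. Its new vertices are *tails* $s_1,\dots,s_\ell$, *internal heads* $t_1,\dots,t_{\ell-1}$, a *key* $k$ and a *collector* $j$. Its edges are

$$\text{inputs}\to s_1-t_1\to s_2-t_2\to\cdots\to s_\ell-t_\ell,$$

$$k\to s_r\ \text{ and }\ t_r\to j\quad(1\le r\le\ell),\qquad j-k.$$

The undirected edge $s_r-t_r$ is *switch $r$*, with head $t_r$. In an orientation it is *on* if $s_r\to t_r$, and *off* otherwise. A wire is *open* if all its switches are on.

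We use the following forward wires $F$ and backward wires $B$.

| Wire | Inputs | Output | Length |
|---|---|---|---|
| $F_v$, for $v\in V\setminus\{a^+\}$ | $\mathrm{pa}_{D_1}(v)$ | $v$ | $3$ |
| $F_{a^+}$ | $y$ | $a^+$ | $3$ |
| $F_w$ | $b^+$ | $w$ | $n+2$ |
| $B_v$, for $v\in V$ | $\mathrm{pa}_{D_2}(v)$ | $v$ | $2$ |
| $B_w$ | $b^+$ | $w$ | $n+2$ |
| $B_y$ | $b^+$ | $y$ | $n+1$ |
| $B_x$ | $w$ | $x$ | $2$ |

There is one exception: in $B_x$, the edge $x\to j$ is replaced by $y\to j$.

Two switches $s-t$ and $s'-t'$ are made *partners* by including the edges $t\to s'$ and $t'\to s$. The partners are, for $1\le i\le n$,

$$(F_w,i)\sim(B_{v_i},1),\qquad (B_w,i)\sim(F_{v_i},1),\qquad (B_y,i)\sim(F_{v_i},2),$$

and also

$$(F_w,n+1)\sim(B_w,n+1),\qquad (F_w,n+2)\sim(B_x,1).$$

This completes $\mathcal P$. Opening $F_w$ will prevent every $B_v$ with $v\in V$ from being open. Opening $B_w$ or $B_y$ will do the same for every $F_v$ with $v\in V$.

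**Lemma 4.4.** *Every member of $[\mathcal P]$ has the following properties.*

1. *Partners are never both on. If a switch is off, its tail is a sink, and its head is a source if it is internal.*
2. *If some switch of a wire is on, its key is a source and its collector is a sink.*
3. *Suppose switch $r$ of a wire is on. Tracing edges backwards from $s_r$, and stopping at the inputs, one meets only new vertices of that wire, its inputs, and sources that are partner heads of its on-switches. The inputs are reached only if switches $1,\dots,r$ are all on.*
4. *A directed path between main vertices, with no main vertex in its interior, is either $x\to y$ or runs from an input to the output of an open wire.*

*Proof.* Two partners that are both on form a directed four-cycle. The only possible child of a tail is its head, and the only possible parent of an internal head is its tail. This proves 1.

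If switch $r$ is on, then $k\to s_r\to t_r\to j$ forces $k\to j$. For the last switch of $B_x$, use $k\to s_2\to x\to y\to j$ instead. This proves 2.

The parents of the tail of an on-switch are the key, the partner head if there is one, and the previous head (or the inputs, if $r=1$). A partner head is a source by 1, except for $w$ in $B_x$, which is that wire's input. Induction on $r$ gives 3. Statement 4 follows by tracing the path back from its end. ∎

**Lemma 4.5.** *If $B_x$ is open, then $\{w\}$ is valid. Otherwise $\varnothing$ is valid.*

*Proof.* Let $J=\{s_1,t_1,s_2,k\}$ be the corresponding vertices of $B_x$.

If $B_x$ is open, then $w$ is a proper ancestor of $x$. The collector of $B_x$ and the last tail of $F_w$ are sinks. A back-door path starts in $J$. It can leave $J$ only through one of these sinks, where it is blocked, or along $s_1\leftarrow w$, where it is blocked by $w$.

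If $B_x$ is not open, all proper ancestors of $x$ lie in $J$. A directed path from one of them that avoids $x$ can first meet a main vertex only at $w$. By Lemma 4.4(4), it cannot continue to $y$. So there is no collider-free back-door path. ∎

### 4.4 Correctness of the construction

Define the *forward orientation* by turning all forward switches on and all backward switches off. Call the forward wires *active* and the others *idle*. Direct $k\to j$ in active wires and $j\to k$ in idle ones. The *backward orientation* is defined by exchanging the two kinds of wire.

Both orientations are acyclic. To see this, consider two DAGs on the main vertices:

- $D_F$ is $D_1$ together with $x\to y\to a^+$ and $b^+\to w$;
- $D_B$ is $D_2$ together with $b^+\to w\to x\to y$ and $b^+\to y$.

A topological ordering is obtained in three stages.

1. List the internal heads of idle wires and the keys of active wires.
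2. List the main vertices in a topological order of $D_F$ or $D_B$, respectively. Precede each by $s_1,t_1,\dots,s_\ell$ of its active wire, if it has one.
3. List all collectors, then the idle keys, then the idle tails.

**Proposition 4.6.** *If the system has a nontrivial solution, the effect is not identified under overlap.*

*Proof.* Take the law on $V$ from Lemma 4.3, with all values coded in one group $\mathbb Z_q$. Put $y=w=a^+$, and fix a value $\alpha$ of positive probability. Given these variables, let $x$ be a bit that equals one with probability $3/4$ if $a^+=\alpha$, and $1/4$ otherwise. This law is Markov to $D_B$. It is also Markov to $D_F$, because $a^+$ is a source of $D_1$.

The *message* $m$ of a wire is the value of its output, except that the message of $B_x$ is $w$. Let all internal heads be independent uniform elements of $\mathbb Z_q$, independent of the main variables. In each wire put

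$$s_r=t_r\quad(r<\ell),\qquad s_\ell=m,\qquad k=j=(t_r-m)_{r<\ell}.$$

Given the main variables, drawing the internal heads of a wire uniformly is equivalent to drawing its key uniformly. We can therefore generate this law in either orientation, following the three stages.

In stage 1, draw the listed variables independently and uniformly.

In stage 2, the first tail of an active wire draws $m$ from its conditional law given the inputs and takes the value $m+k_1$. Then $t_r=s_r$ and $s_{r+1}=t_r-k_r+k_{r+1}$ for $r<\ell$, with $k_\ell=0$. The output copies $s_\ell$, except that $x$ is drawn from its conditional law given $s_2=w$. In the forward orientation, $x$ and $y$ are drawn directly from $p(x)$ and $p(y\mid x)$.

In stage 3, each collector computes its value from its parents. In $B_x$ it uses $y=w$. Each idle key copies its collector. Each idle tail takes the value $t_r$ if $r<\ell$, and $t_{\ell-1}-k_{\ell-1}$ if $r=\ell$.

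So the law is Markov to both orientations and has $1/4$-overlap in both. The forward effect is $p(y\mid x)$. No backward kernel depends on $x$, so the backward effect is $p(y)$. These differ because $a^+$ is not constant. ∎

**Proposition 4.7.** *If the system has no nontrivial solution, the effect is identified under overlap.*

*Proof.* Suppose $p$ is Markov to $G,H\in[\mathcal P]$, has overlap in both, and $\theta_G(p)\ne\theta_H(p)$. By Lemma 4.5, we may assume that $B_x$ is open in $H$ but not in $G$, and that

$$\theta_G(p)=\psi_\varnothing(p)\ne\psi_{\{w\}}(p)=\theta_H(p).\tag{6}$$

*Step 1: in $H$, no $F_v$ with $v\in V$ is open.* By (6), $H$ has a collider-free back-door path, with top vertex $c$. This path enters $y$ by the last switch of $B_y$. Both $w$ and the new vertices of $B_x$ can reach $y$ only through $x$, so $c$ is a proper ancestor of $w$. The last switch of $F_w$ is off. Hence the last switches of $B_w$ and $B_y$ are on, and $c$ is an ancestor of both their tails.

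Suppose neither of these wires is open, and apply Lemma 4.4(3).

- The ancestors of the last tail of $B_w$ are new vertices of $B_w$, first heads of wires $F_v$ with $v\in V$, or head $n+1$ of $F_w$.
- The ancestors of the last tail of $B_y$ are new vertices of $B_y$ or second heads of wires $F_v$ with $v\in V$.

These sets are disjoint, which is a contradiction. So $B_w$ or $B_y$ is open, and the claim follows from the partner relations.

*Step 2: in $G$, the only parent of $y$ is $x$, and $F_w$ is open.* Let $s$ be the last tail of $B_y$. If $s\to y$ in $G$, then $y$ has parents $\{x,s\}$ in both graphs. The children of $x$ are $y$ and possibly a sink, so $s$ is not a descendant of $x$. Then $\{s\}$ is valid in both graphs, contrary to (6). Thus $\mathrm{pa}_G(y)=\{x\}$.

If $w$ were not a descendant of $y$ in $G$, we would have $y\perp w\mid x$, again contrary to (6). By Lemma 4.4(4), a directed path from $y$ to $w$ starts with the open wire $F_{a^+}$. Then $B_w$ is not open, so the path ends with the open wire $F_w$. In particular, the first switch of every $B_v$ with $v\in V$ is off in $G$, and so is switch $n+1$ of $B_w$.

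*Step 3: a law Markov to $D_1$ and $D_2$.* For $v\in V$, let $\tau_v$ be the internal head of $B_v$, and put $\bar v=(v,\tau_v)$. In either graph, represent each variable as a function of its parents and an independent noise term. Let $\epsilon_v$ collect the noise terms of $v$, of the new vertices of $F_v$ and $B_v$, and of the partner heads of their on-switches. These collections are disjoint for different $v$.

In $H$, Step 1 and Lemma 4.4(3) show that $\bar v$ is a function of $\mathrm{pa}_{D_2}(v)$ and $\epsilon_v$. So $(\bar v)_{v\in V}$ is Markov to $D_2$.

In $G$, each $\tau_v$ is a source, and $\bar v$ is a function of the inputs of $F_v$ and of $\epsilon_v$. Let $\tau_x$ be the internal head of $B_x$, and put $\xi=(x,y,\tau_x)$. The first switch of $B_x$ is off because $F_w$ is open. So $\xi$ is a function of the noise terms of $x$, $y$ and the new vertices of $B_x$. Merging these terms with $\epsilon_{a^+}$ shows that $(\bar v)_{v\in V}$ is Markov to $D_1$. It also shows that

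$$\xi\perp(\bar v)_{v\ne a^+}\mid\overline{a^+}.\tag{7}$$

*Step 4: contradiction.* Let $\bar V_a$ and $\bar R$ collect the variables $\bar v$ with $v\in V_a$ and $v\notin V_a$, respectively. Lemma 4.3 gives $\bar V_a\perp\bar R$. Together with (7), this yields $(\xi,\bar V_a)\perp\bar R$. The sources $(\tau_v)_{v\in V_a}$ of $G$ are jointly independent of $\xi$. Since $b^+\notin V_a$, we obtain

$$\xi\perp\big(b^+,(\tau_v)_{v\in V}\big).\tag{8}$$

In $G$, the variable $w$ is a function of $b^+$, $(\tau_v)_{v\in V}$, $\tau_x$ and some further noise terms. Those terms belong to $w$, to the new vertices of $F_w$, and to the key, last internal head and last tail of $B_w$. None of them enters $\xi$ or any $\bar v$. So (8) implies $w\perp(x,y)\mid\tau_x$.

Also $y\perp\tau_x\mid x$, since $\mathrm{pa}_G(y)=\{x\}$ and $\tau_x$ is a source. Therefore $y\perp w\mid x$, which contradicts (6). ∎

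*Proof of Theorem 4.1.* The construction is computable. By Propositions 4.6 and 4.7, the effect is identified under overlap exactly when the system has no nontrivial solution. This is undecidable by Lemma 4.2.

It remains to check the three listed properties. The edge $x\to y$ is present, and Lemma 4.5 gives the third property. The only undirected edge at $x$ joins it to the last tail $s_2$ of $B_x$. This vertex is a sink whenever $x\to s_2$, so $\mathcal P$ is amenable. The only other neighbour of $x$ is $y$. The other neighbours of $s_2$ are the key and internal head of $B_x$, and neither is adjacent to $y$. Hence $x-s_2$ lies on no cycle of length three or four. ∎

**Corollary 4.8.** *The inputs identified under overlap are not recursively enumerable. Thus no proof system with mechanically checkable proofs is sound and complete for this property. Moreover, no computable function of the graph bounds the state-space sizes needed for a counterexample to identification under overlap.*

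*Proof.* For fixed state spaces, the existence of a counterexample is a first-order statement over the reals, and is decidable by Tarski's theorem. Searching through all state spaces therefore enumerates the non-identified inputs. An enumeration of the identified inputs, or a computable bound on the search, would contradict Theorem 4.1. ∎

## 5 Discussion

Proposition 2.3 supports the strategy of fitting an orientation and then adjusting. If any method is uniformly consistent under overlap for all finite state spaces, then so is the constrained maximum likelihood version of that strategy. With cell probabilities bounded below and no short cycles through the unoriented edges at $x$, Theorem 3.2 shows that amenability suffices, even when the candidate DAGs share no valid set. With overlap alone, Theorem 4.1 shows that the graphs on which the strategy succeeds cannot be recognized by any algorithm.

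These results concern uniform guarantees and do not conflict with pointwise consistency under faithfulness. The undecidability theorem uses graphs of unbounded degree and state spaces of unbounded size, and the problem is decidable once the state spaces are fixed. The constant in our risk bound grows with the number of cells, and we make no claim about the cost of maximizing the likelihood. Whether identification under strict positivity is decidable in the presence of short cycles remains open.
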